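# Efficiency of Standardized Martingales for Off-Policy Evaluation: A Sharp Bound for Order-Invariant Inference under Non-Converging Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

This study concerns confidence intervals for *off-policy evaluation* (OPE) when the behavior policies come from a bandit algorithm and need not converge. The usual remedy divides each doubly robust score by its conditional standard deviation $\sigma_t$. It restores asymptotic normality, with standard error $\sqrt T/\sum_t\sigma_t^{-1}$, but it is generally considered inefficient. We show that this standard error is itself an efficiency bound. Consider procedures whose level is asymptotically exact under every algorithm and which asymptotically ignore the order of the log. For every sequence of behavior policies with bounded importance ratios, no such procedure has more local power or a smaller standard error than the standardized martingale. Moreover, the standardized martingale test is asymptotically the only one in the class that is efficient under time-invariant policies. The standard error bound and the uniqueness extend to fully adaptive algorithms with a finite menu of policies. The bound holds under every algorithm if the standard error is asymptotically a function of the policies.

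## 1 Introduction

A bandit algorithm revises its policy as rewards arrive, so its log consists of dependent samples. If the policy fails to converge, the conditional variance of a doubly robust estimator may remain random, and the usual normal approximation can fail. Kato (2020) treats this problem by *standardization*: each score is divided by an estimate of its conditional standard deviation, computed from evaluation data or by sample splitting. Related weights appear in Luedtke and van der Laan (2016), Hadad et al. (2021), Zhang et al. (2020, 2021), and Bibaut et al. (2021).

Whether this remedy wastes information has remained unclear. Kato (2020, Section 4.5) argues that the weights $1/\sigma_t$ minimize the variance of a weighted average. That argument fails, since the minimizing weights are $1/\sigma_t^2$. Zhan et al. (2021) accordingly describe standardization as giving up variance in return for normality. Shen et al. (2026) suggest that stabilized estimators are likely inefficient, and Leiner et al. (2026) leave the efficiency of theirs open.

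However, the competitors with smaller variance do not have a normal limit under every algorithm. The relevant question is how short an interval can be if it has the same guarantee as the standardized one. We answer it for procedures that ignore the order of the log. The bound has an unusual form: the *square roots* of the per-round informations are averaged, and standardization attains the result.

**Contributions and Organization of this Paper:** Sections 2 and 3 give the setting and the classical bounds. Section 4 states three results: a power envelope, a lower bound on standard errors, and a uniqueness theorem. They require no convergence, batching, mixing, or entropy condition on the policies. Section 5 shows that Kato's estimator attains the bounds. Section 6 shows that neither exactness nor order invariance can be dropped.

**Additional Related Work:** The closest lower bounds equal the i.i.d. bound at a pooled design. They are due to Kallus et al. (2021) for several fixed loggers, Li and Simchi-Levi (2026) for locally unbiased estimators, and Shen et al. (2026) for directionally stable designs. Our bound can exceed the pooled bound by an arbitrarily large factor, and it is attained without stability. Hirano and Porter (2023) and Adusumilli (2023) derive limit experiments and power envelopes for a given algorithm, whereas we require exactness under all algorithms at once. Lemma 1 below is a converse form of the conditional error principle of Proschan and Hunsberger (1995) and Müller and Schäfer (2001). The main new tool is the stopping construction in Lemma 3.

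## 2 Problem Setting

### 2.1 Data Generating Process

An *environment* consists of a covariate law $p(x)$ and reward laws $p(y\mid a,x)$ for $a\in\{1,\dots,K\}$. In period $t\le T$, an *algorithm* chooses a policy $\pi_t$ from a class $\Pi$, using the past and its own randomness. Then
$$(X_t,A_t,Y_t)\sim p(x)\,\pi_t(a\mid x)\,p(y\mid a,x).$$
The analyst observes the *records* $O_t=(\pi_t,X_t,A_t,Y_t)$. As in Kato (2020), a record contains the whole function $\pi_t$. Algorithms may depend on $T$.

Fix an environment $P_0$. Let $P^\pi$ be the law of one record under policy $\pi$, and let $E^\pi$ be its expectation. Let $f$, $e$, and $v$ be the conditional mean, second moment, and variance of the reward given $(a,x)$.

### 2.2 Off-Policy Evaluation

For an evaluation policy $\pi^{\rm e}$, put $\bar f(x)=\sum_a\pi^{\rm e}(a\mid x)f(a,x)$. The policy value is $\theta_0=E\bar f(X)$.

**Assumption 1.** We have $\pi^{\rm e}\le C_1\pi$ for all $\pi\in\Pi$, $|Y|\le C_2$, and
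$$\sigma_{\min}^2:=\operatorname{Var}\bar f(X)+E\sum_a\pi^{\rm e}(a\mid X)^2v(a,X)>0.$$

This assumption is in force throughout. With the convention $0/0=0$, define
$$\psi_\pi(x,a,y)=\frac{\pi^{\rm e}(a\mid x)}{\pi(a\mid x)}\{y-f(a,x)\}+\bar f(x)-\theta_0,\qquad \sigma_\pi^2=E^\pi\psi_\pi^2\ge\sigma_{\min}^2 .$$

A *direction* is a bounded function $h(x,a,y)$ such that $h_X(x)=\int h\,p(dy\mid a,x)$ does not depend on $a$ and $Eh_X(X)=0$. For large $T$, it defines a local environment $P_h$ by
$$p_h(x)=p(x)\Big(1+\frac{h_X}{\sqrt T}\Big),\qquad p_h(y\mid a,x)=p(y\mid a,x)\,\frac{1+h/\sqrt T}{1+h_X/\sqrt T}.$$
Under $P_h$, a record with policy $\pi$ has law $(1+h/\sqrt T)P^\pi$. The policy value is exactly
$$\theta(P_h)=\theta_0+\tau(h)/\sqrt T,\qquad \tau(h)=E^{\pi^{\rm e}}[Yh]=E^\pi[\psi_\pi h]\quad(\pi\in\Pi).$$
Each $\psi_\pi$ is a direction, and $\tau(\psi_\pi)=\sigma_\pi^2$. A direction is *null* if $\tau(h)=0$.

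**Definition 1 (Exactness).** A test $\varphi_T\in[0,1]$ of $\theta=\theta_0$ is *exact* at level $\alpha\in(0,1)$ if, for every $M$,
$$\eta_T(M):=\sup|E_h\varphi_T-\alpha|\to0.$$
The supremum is over all algorithms and all null $h$ with $\|h\|_\infty\le M$. An estimator with a standard error, $(\hat\theta_T,\hat s_T)$, is *exact* if $(\hat\theta_T-\theta(P_h))/\hat s_T\to\mathcal N(0,1)$ in distribution, uniformly over all algorithms and $\|h\|_\infty\le M$, for every $M$.

**Definition 2 (Order Invariance).** A statistic is *order-invariant* if it differs by $o_p(1)$ from a symmetric function of $O_1,\dots,O_T$, under $P_0$ and uniformly over algorithms. The symmetric function may depend on $P_0$. A pair $(\hat\theta_T,\hat s_T)$ is order-invariant if $(\hat\theta_T-\theta_0)/\hat s_T$ and $1/(\sqrt T\hat s_T)$ are.

**Remark 1 (Sufficiency).** For any fixed algorithm, the likelihood ratio between two environments is symmetric in the records. The unordered log is therefore sufficient. The oracle versions of the IPW, doubly robust, pooled-propensity, inverse-variance, and standardized estimators are all symmetric.

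**Notations:** $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Put
$$Z_T=\frac1{\sqrt T}\sum_{t=1}^T\frac{\psi_{\pi_t}(O_t)}{\sigma_{\pi_t}},\qquad H_T=\frac1T\sum_{t=1}^T\frac1{\sigma_{\pi_t}}.$$

### 2.3 Policy Updating

An algorithm is *exogenous* if it draws $\pi_1,\dots,\pi_T$ without looking at the data. The random-walk policy of Kato (2020) is an example. An algorithm has a *finite menu* if its policies lie in a finite subset of $\Pi$ that does not depend on $T$. Such an algorithm may switch in every period, as any function of the past.

## 3 OPE under a Converging Policy

When the policy converges to a fixed $\pi$, the efficient variance is $\sigma_\pi^2$ and the one-sided power envelope is $\Phi(\tau(h)/\sigma_\pi-z_\alpha)$. For a deterministic sequence with average $\bar\pi$, there are four natural variances:
$$\sigma^2_{\bar\pi}\ \le\ \Big(\frac1T\sum_t\sigma_{\pi_t}^{-2}\Big)^{-1}\ \le\ H_T^{-2}\ \le\ \frac1T\sum_t\sigma^2_{\pi_t}.\tag{1}$$
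They belong to pooled propensities, inverse-variance weights, standardization, and equal weights, in that order. The first inequality holds because $\sigma_\pi^{-2}=\min\{E^\pi h^2:\tau(h)=1\}$ is concave in $\pi$. The others follow from Jensen's inequality.

The four variances agree in the limit when the policy converges. Otherwise they can be far apart. Let $X$ be uniform on two points, let $f$ be constant and $v=1$, and let $\pi^{\rm e}$ always choose action 1. Use two policies equally often, with propensities $(1,1/C_1)$ and $(1/C_1,1)$ for that action. Then
$$H_T^{-2}/\sigma_{\bar\pi}^2=(1+C_1)^2/(4C_1).$$

## 4 Efficiency under Sequential Policy Updating

We show that the bound for exact, order-invariant inference is the third quantity in (1).

### 4.1 Strategy for the Lower Bound

First, exactness forces the conditional rejection probability to be the same however the experiment continues. Otherwise an algorithm could choose the more favorable continuation.

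Second, a weak signal in every record is equivalent to a stronger signal in a small random subset. By order invariance, this subset may be collected first. We can then fill the rest of the log with a single policy, for which the classical bound applies.

Third, the policies may all be different, so we must relate records whose policy occurs once to records whose policy fills the log. We construct a stopping rule that, under the null, creates an apparent signal in the former and an opposite one in the latter. Exactness forces their effects on the test to cancel.

### 4.2 Power Envelope

**Theorem 1.** Let $\varphi_T$ be exact at level $\alpha$ and order-invariant. For every $M$, uniformly over deterministic sequences $\pi_1,\dots,\pi_T\in\Pi$ and directions with $\|h\|_\infty\le M$,
$$E_h\varphi_T\le\Phi\big(|\tau(h)|H_T-z_\alpha\big)+o(1).$$

For an exogenous algorithm, the theorem applies conditionally on the policies. The proof is in Appendix B.

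### 4.3 Lower Bound for Standard Errors

**Theorem 2.** Let $(\hat\theta_T,\hat s_T)$ be exact and order-invariant. For every $\gamma>0$,
$$P_0\Big(\sqrt T\,\hat s_T\ge\frac1{H_T+\gamma}\Big)\to1$$
uniformly over each of the following classes:

(a) all exogenous algorithms;

(b) all algorithms with a given finite menu;

(c) all algorithms, provided that $1/(\sqrt T\hat s_T)=G_T(\pi_1,\dots,\pi_T)+o_p(1)$ under $P_0$, uniformly over algorithms, for some functions $G_T$.

The comparison is pathwise, so $H_T$ may stay random. The condition in (c) holds whenever $\hat s_T$ consistently estimates a nondegenerate standard error formula that depends on the environment and the realized policies. The proof is in Appendix C.

### 4.4 Uniqueness

**Theorem 3.** Let $\varphi_T$ be exact at level $\alpha$ and order-invariant. Suppose it is efficient under time-invariant policies. That is, for every $M$, when $\pi_t\equiv\pi$,
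$$E_h\varphi_T=\Phi(\tau(h)/\sigma_\pi-z_\alpha)+o(1)$$
uniformly over $\pi\in\Pi$ and $\|h\|_\infty\le M$ with $\tau(h)\ge0$. Then
$$E_0\big|\varphi_T-\mathbb 1[Z_T>z_\alpha]\big|\to0$$
uniformly over exogenous algorithms, and over algorithms with a given finite menu.

On these algorithms, the classical efficient test thus has only one exact, order-invariant extension. The proof is in Appendix D.

## 5 Attainment by the FA3IPW Estimator

We use the feasible standardized estimator (FA3IPW) of Kato (2020), with sample splitting. Let $N\to\infty$ with $N=o(T)$, and put $T'=T-N$. Let $\hat f_{t-1}$ and $\hat e_{t-1}$ be uniformly bounded estimators built from the first $t-1$ records. For $t\le T'$, define
$$q_t=\frac{\pi^{\rm e}(A_t\mid X_t)}{\pi_t(A_t\mid X_t)}\{Y_t-\hat f_{t-1}(A_t,X_t)\}+\sum_a\pi^{\rm e}(a\mid X_t)\hat f_{t-1}(a,X_t),$$
$$\hat\sigma_t^2=\max\Big\{\epsilon_0,\ \frac1N\sum_{i>T'}\sum_a\frac{\pi^{\rm e}(a\mid X_i)^2(\hat e_{t-1}-\hat f_{t-1}^2)(a,X_i)}{\pi_t(a\mid X_i)}+\hat V_t\Big\}.$$
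Here $0<\epsilon_0\le\sigma^2_{\min}$, and $\hat V_t$ is the sample variance of $\sum_a\pi^{\rm e}(a\mid X_i)\hat f_{t-1}(a,X_i)$ over $i>T'$. This term corrects Kato's formula, which squares before summing over actions. Set
$$\hat\theta_T=\frac{\sum_{t\le T'}q_t/\hat\sigma_t}{\sum_{t\le T'}1/\hat\sigma_t},\qquad \hat s_T=\frac{\sqrt T}{\sum_{t\le T'}1/\hat\sigma_t}.$$

**Theorem 4.** Suppose that, uniformly over algorithms,
$$\frac1T\sum_tE_0\int\{(\hat f_{t-1}-f)^2+(\hat e_{t-1}-e)^2\}\,dP^{\pi^{\rm e}}\to0.$$
Then $(\hat\theta_T,\hat s_T)$ is exact and order-invariant, and $\sqrt T\hat s_T=1/H_T+o_p(1)$ under every algorithm. Its one-sided test attains the bound of Theorem 1 for all $h$ with $\tau(h)\ge0$.

*Proof.* The covariates $X_i$, $i>T'$, are i.i.d. and independent of the first $T'$ records. Boundedness, Chebyshev's inequality, and the hypothesis give
$$\frac1T\sum_{t\le T'}E_0\big[|\hat\sigma_t^2-\sigma_{\pi_t}^2|+(q_t-\theta_0-\psi_{\pi_t}(O_t))^2\big]\to0.$$
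Given those covariates, $(q_t-\theta_0)/\hat\sigma_t-\psi_{\pi_t}(O_t)/\sigma_{\pi_t}$ is a martingale difference sequence. Its average second moment tends to zero. Since $N=o(T)$,
$$(\hat\theta_T-\theta_0)/\hat s_T=Z_T+o_p(1),\qquad 1/(\sqrt T\hat s_T)=H_T+o_p(1).$$
This proves order invariance. By (P1) in Appendix A, both expansions also hold under $P_h$.

Under $P_h$, the term $\psi_{\pi_t}(O_t)/\sigma_{\pi_t}$ is bounded. Its conditional mean is $\tau(h)/(\sqrt T\sigma_{\pi_t})$, and its conditional variance is $1+O(T^{-1/2})$. A martingale whose increments are $O(T^{-1/2})$ and whose conditional variances sum to $1+o(1)$ converges to $\mathcal N(0,1)$ (Hall and Heyde, 1980, Corollary 3.1). Hence, along any sequence of algorithms and uniformly bounded directions,
$$(\hat\theta_T-\theta(P_h))/\hat s_T=Z_T-\tau(h)H_T+o_p(1)\to\mathcal N(0,1).$$
When $H_T$ is deterministic, the power is therefore $\Phi(\tau(h)H_T-z_\alpha)+o(1)$. ∎

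**Remark 2 (Estimation of $f$ and $e$).** The hypothesis can always be met for Euclidean covariates. Keep record $t$ with probability $\pi^{\rm e}(A_t\mid X_t)/\{C_1\pi_t(A_t\mid X_t)\}$, as in rejection sampling for OPE (Dudík et al., 2012). Under any algorithm, the retained triples are i.i.d. draws under $\pi^{\rm e}$. Nearest-neighbor regression on $n$ such draws, with $k\to\infty$ and $k/n\to0$, is $L^2$-consistent (Stone, 1977).

## 6 Examples

Both examples start from a deterministic sequence $\pi_1^*,\dots,\pi_T^*$ with average $\bar\pi$.

**A test that uses the order.** Take $w_t\propto1/\sigma_{\pi_t^*}$ with $\sum_tw_t^2=T$. Reject when $T^{-1/2}\sum_tw_t\psi_{\pi_t}(O_t)/\sigma_{\pi_t}>z_\alpha$. This test is exact by the martingale CLT, and it attains the second variance in (1) along $\pi^*$. Under time-invariant policies, its drift is reduced by the factor $T^{-1}\sum_tw_t$. A procedure that uses the order can therefore gain by guessing the policy path.

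**A conservative test.** Reject only if the logged policies are a rearrangement of $\pi^*$ and $T^{-1/2}\sum_t\psi_{\bar\pi}(O_t)>z_\alpha\sigma_{\bar\pi}$. This test is symmetric. Its level is at most $\alpha+o(1)$ under every algorithm, because in the stack representation of Appendix C it can reject only on one fixed collection of records. It attains the first variance in (1) along $\pi^*$, but it never rejects when other policies are used.

**Remark 3 (Scope).** Theorem 2 does not cover an arbitrary adaptive algorithm combined with an arbitrary data-dependent standard error. We do not expect the bound to hold in that generality, since a policy recorded to infinite precision can encode earlier records and so reveal the order. We also do not treat vanishing overlap.

## 7 Conclusion

For exact, order-invariant inference, the efficiency bound along a non-converging policy sequence is $(T^{-1}\sum_t\sigma_{\pi_t}^{-1})^{-2}$. The standardized martingale attains it for all sequences simultaneously, and its test is asymptotically the only one that does.

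## Broader Impact

In the settings covered here, a shorter interval must use the time order, give up exact coverage under some algorithms, or rely on a restriction of the algorithm or the model. The results are asymptotic and give no finite-sample coverage guarantee.

## A Preliminaries

### A.1 Mathematical Tools

A bounded function $g$ of a record is *centered* if $E^\pi g=0$ for all $\pi\in\Pi$. It may depend on the policy in the record. Every direction is centered. A record has *tilt* $g$ if its law is $(1+g/\sqrt T)P^\pi$. All tilts below are bounded uniformly in $T$.

**(P1) Likelihood ratios.** Suppose the tilts of at most $\omega T$ records change, each by at most $M$ in supremum norm. For large $T$, each affected factor of the likelihood ratio $L$ has conditional second moment at most $1+2M^2/T$. Hence $EL^2\le e^{2M^2\omega}$ under any algorithm.

In particular, $o_p(1)$ terms under $P_0$ remain $o_p(1)$ under $P_h$. From now on, we replace order-invariant statistics by their symmetric versions and write $\varphi=\varphi_T$.

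**(P2) Smoothness.** Let at most $T$ independent records have tilt $h+\varepsilon g$, and let $F\in[0,1]$ be a function of them. The variables $\zeta_t=g(O_t)/\{\sqrt T+h(O_t)+\varepsilon g(O_t)\}$ are independent with mean zero. Therefore
$$\frac{d}{d\varepsilon}EF=E\Big[F\sum_t\zeta_t\Big],\qquad \Big|\frac{d^2}{d\varepsilon^2}EF\Big|=\Big|E\Big[F\sum_{s\ne t}\zeta_s\zeta_t\Big]\Big|\le\sqrt2\sum_tE\zeta_t^2=O(1).$$

**(P3) Recentering.** The estimates in Appendices A and B depend on $P_0$ only through $C_1$, $C_2$, and $\sigma_{\min}$. They therefore allow $P_0$ to depend on $T$, and we may recenter at any $P_h$ with $h$ bounded. Recentering maps uniformly bounded directions to uniformly bounded directions and changes each $\sigma_\pi$ by $O(T^{-1/2})$.

### A.2 Exchange of Continuations

**Lemma 1.** Let $\varphi$ be exact, and let $h'$ be null with $\|h'\|_\infty\le M$. Run an algorithm up to a stopping time, and consider two ways of continuing it to period $T$. Let $u$ and $u'$ be the corresponding conditional expectations of $\varphi$ under $P_{h'}$, given the first phase. For any function $w$ of the first phase,
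$$|E_{h'}[w(u-u')]|\le\{2\eta_T(M)\,E_{h'}w^2\}^{1/2}.$$

*Proof.* One algorithm chooses the continuation with the larger conditional expectation, and another chooses the smaller. Exactness under both gives $E_{h'}|u-u'|\le2\eta_T(M)$. Now use $|u-u'|\le1$ and the Cauchy–Schwarz inequality. ∎

By (P1), $w$ may include the likelihood ratio of a tilted first phase. Thus, even after a tilted first phase, exchanging two continuations in the same null environment costs only $o(1)$.

## B Proof of Theorem 1

Fix the sequence $\pi_1,\dots,\pi_T$ and $\delta\in(0,1/8)$. All directions and centered functions are bounded by a constant $M$. Implied constants may depend on $M$ and $\delta$. All $o(1)$ terms are uniform over these functions and over the sequence.

For centered $g$, let $\beta(g)=E\varphi$ when the records are independent with policies $\pi_t$ and tilt $g$. Write $\beta'(h;g)=\frac{d}{d\varepsilon}\beta(h+\varepsilon g)|_{\varepsilon=0}$. Put $I(y)=\Phi'(\Phi^{-1}(y))$, with $I(0)=I(1)=0$.

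Given a direction $h$, form a *seed* $D$ as follows. Select each index $t$ independently with probability $\delta$. For each selected $t$, draw one record with policy $\pi_t$ and tilt $h/\delta$.

For $\pi\in\Pi$, complete $D$ with $T-|D|$ i.i.d. records $O_i'\sim P^\pi$. Define
$$S_\pi(g)=\frac1{\sqrt T}\sum_ig(O_i'),\qquad \ell_\pi(g)=E[\varphi(D\cup O')\,S_\pi(g)].$$
The functional $\ell_\pi$ is linear in $g$.

**Lemma 2.** Uniformly over $\pi,\pi'\in\Pi$:

(i) $E\varphi(D\cup O')=\beta(h)+o(1)$.

(ii) $\ell_\pi(g)\le(E^\pi g^2)^{1/2}I(\beta(h))+o(1)$ for centered $g$.

(iii) $\ell_\pi(h')=\ell_{\pi'}(h')+o(1)$ for null $h'$.

*Proof.* (i) Suppose we instead complete $D$ with one $P^{\pi_t}$ record for each unselected $t$. Then index $t$ has density $\delta\{1+h/(\delta\sqrt T)\}+1-\delta=1+h/\sqrt T$. Since $\varphi$ is symmetric, its expectation is $\beta(h)$. Apply Lemma 1.

(ii) Put $s^2=(1-\delta)E^\pi g^2$ and let $Z\sim\mathcal N(0,1)$. The summands of $S_\pi(g)$ are bounded by $M/\sqrt T$, and $|D|/T\to\delta$ in probability. So the Wasserstein-1 distance between $S_\pi(g)$ and $sZ$ is $o(1)$. With $y=E\varphi(D\cup O')$, uniformly in $c\in\mathbb R$,
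$$\ell_\pi(g)\le E(S_\pi(g)-c)_++cy=E(sZ-c)_++cy+o(1).$$
The infimum of $E(sZ-c)_++cy$ over $c$ is $sI(y)$. Use (i) and the uniform continuity of $I$.

(iii) Give the completing records tilt $\varepsilon h'$. By Lemma 1 in the null environment $P_{\varepsilon h'}$, the expectations of $\varphi$ for $\pi$ and $\pi'$ differ by $o(1)$. The same holds at $\varepsilon=0$. By (P2), $|\ell_\pi(h')-\ell_{\pi'}(h')|\le O(\varepsilon)+o(1)/\varepsilon$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma 3.** For centered $g$,
$$(1-\delta)\,\beta'(h;g)=\frac1T\sum_{t=1}^T\ell_{\pi_t}(g)+o(1).$$

*Proof.* Fix $\varepsilon\in(0,1)$ and let $T$ be large. Implied constants do not depend on $\varepsilon$.

For a collection $S$ of at most $T$ records, let $U(S)$ be the expectation of $\varphi$ after completing $S$ with i.i.d. $P^{\pi_1}$ records. Put $U(S)=0$ if $|S|>T$, and call that event *overflow*.

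Suppose a first phase produces $S$, and an algorithm extends it to $S'$ under $P_0$. Cutting the algorithm off at period $T$ and applying Lemma 1 gives
$$|E[w\{U(S')-U(S)\}]|\le o(1)+E\big[|w|\,\mathbb 1[|S'|>T]\big].\tag{2}$$
Here $w$ is a function of the first phase. That phase may be tilted, provided that $w$ times its likelihood ratio has a bounded second moment under $P_0$.

**Step 1: A stopping rule.** Independently make each index a seed index with probability $\delta$, a *probe* with probability $\delta$, and idle otherwise. The seed indices produce $D$.

Let $n_*=\lfloor(1-4\delta)T\rfloor$, $\kappa=\lceil\log_2n_*\rceil$, and $n_k=\min(2^k,n_*)$ for $0\le k\le\kappa$. Put
$$b=\frac{\varepsilon}{\delta\sqrt T},\qquad \lambda_k=b\,\varepsilon^{-1/4}T^{1/4}n_k^{-3/4}\quad(k\ge1),\qquad \lambda_0=1-\sum_{k\ge1}\lambda_k.$$
Summing geometric series gives
$$\lambda_0=1-O(T^{-1/4}),\qquad\sum_{k\ge1}\lambda_kn_k=O(\varepsilon^{3/4}).\tag{3}$$

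For a probe $t$, consider $n_*$ i.i.d. records from $P^{\pi_t}$. Let $\bar g_k=\bar g_{t,k}$ be the mean of $g$ over the first $n_k$ of them. Define
$$r_0=\lambda_0+b\bar g_0,\qquad r_k=\lambda_k+b(\bar g_k-\bar g_{k-1})\quad(0<k<\kappa),\qquad r_\kappa=\lambda_\kappa-b\bar g_{\kappa-1}.$$
Then $\sum_kr_k=1$, $Er_k=\lambda_k$, and $r_0>0$. Each $r_k$ depends only on the first $n_k$ records.

Draw $V$ uniformly from $(0,1)$. Stop at the first *level* $k$ with $r_0+\dots+r_k\ge V$, so that only the first $n_k$ records are collected. An algorithm can implement this rule.

Let $\tilde r_k$ be the conditional probability of stopping at level $k$, given all $n_*$ records. Then $\tilde r_k\le(r_k)_+$. Both sequences sum to one, so $\sum_k|\tilde r_k-r_k|\le2\sum_k(r_k)_-$. Using $(|x|-\lambda)_+\le x^4/\lambda^3$ and $E\bar g_k^4\le3M^4/n_k^2$, we get
$$E\sum_k|\tilde r_k-r_k|=O\Big(\sum_{k\ge1}\frac{b^4}{n_k^2\lambda_k^3}\Big)=O\Big(b\,\varepsilon^{3/4}T^{-3/4}\sum_{k\ge1}n_k^{1/4}\Big)=O(\varepsilon^{7/4}/T).\tag{4}$$

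**Step 2: Three measures.** We define three product measures over the indices. They differ only in the joint density of a probe's records and its level $k$, relative to the i.i.d. law of the records.

- Under $\mathbb A$, the density is $\tilde r_k$. This is the law produced by the stopping rule.
- Under the signed measure $\mathbb A'$, it is $r_k$.
- Under $\mathbb B$, it is $r_0$ for $k=0$ and $\lambda_k$ for $k\ge1$.

The measure $\mathbb B$ is a probability. Under it, a probe yields a single record with law $(1+bg/\lambda_0)P^{\pi_t}$ with probability $\lambda_0$. It yields $n_k$ untilted records with probability $\lambda_k$, for $k\ge1$.

By (4) and telescoping over indices, the total variation norm satisfies
$$\|\mathbb A-\mathbb A'\|\le\{1+O(\varepsilon^{7/4}/T)\}^T-1=O(\varepsilon^{7/4}).\tag{5}$$
Below, $U$ is evaluated at the seed together with all collected probe records.

**Step 3: Overflow.** Let $R_t=n_k$ if $t$ is a probe at level $k\ge1$, and let $R_t=0$ otherwise. Put $R=\sum_tR_t$. Under $\mathbb B$, the $R_t$ are independent, and (3) gives $ER=O(\varepsilon^{3/4}T)$.

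With probability $1-o(1)$, at most $3\delta T$ indices are not idle. On this event, overflow implies $R>n_*+\delta T$, and hence
$$\sum_{s\ne t}R_sR_t\ge R(R-n_*)\ge\delta Tn_*.$$
The left side has mean at most $(ER)^2$. So overflow has $\mathbb B$-probability $O(\varepsilon^{3/2})+o(1)$. Since $Er_k=\lambda_k$, the measure $\mathbb A'$ gives overflow the same mass. By (5), the same bound holds under $\mathbb A$.

**Step 4: The means of $U$.** Under $\mathbb A$, the probes continue the seed in the null environment $P_0$. By (2) and Lemma 2(i),
$$E_{\mathbb A}U=\beta(h)+O(\varepsilon^{3/2})+o(1).\tag{6}$$

Under $\mathbb B$, draw all levels in advance, and take the seed and the level-0 probes as the first phase. Its tilts are bounded, and the other probes form a continuation under $P_0$. Exchange this continuation for one that adds a single $P^{\pi_t}$ record for each index absent from the first phase. Index $t$ then has density
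$$\delta\Big(1+\frac h{\delta\sqrt T}\Big)+\delta(\lambda_0+bg)+(1-\delta-\delta\lambda_0)=1+\frac{h+\varepsilon g}{\sqrt T}.$$
Therefore
$$E_{\mathbb B}U=\beta(h+\varepsilon g)+O(\varepsilon^{3/2})+o(1).\tag{7}$$

**Step 5: Symmetrization.** The function $U$ is symmetric in the $n_k$ records of a level-$k$ probe. When integrating $U$, we may thus average $r_k$ over permutations of those records. This turns $\bar g_{k-1}$ into $\bar g_k$. So $r_k$ becomes $\lambda_k$ for $0<k<\kappa$, and $r_\kappa$ becomes $\lambda_\kappa-b\bar g_\kappa$.

Let $\mathcal T_t$ be the event that $t$ is a probe at level $\kappa$. We obtain
$$\int U\,d\mathbb A'=E_{\mathbb B}\Big[U\prod_t(1-\xi_t)\Big],\qquad \xi_t=\mathbb 1[\mathcal T_t]\,\frac{b\,\bar g_{t,\kappa}}{\lambda_\kappa}.$$
The $\xi_t$ are independent, and $x:=\sum_tE_{\mathbb B}|\xi_t|\le T\delta bM/\sqrt{n_*}=O(\varepsilon)$. The terms of degree two or more in the product contribute at most $e^x-1-x=O(\varepsilon^2)$. Put $w_t=\sqrt T\bar g_{t,\kappa}$. Combining (5), (6), and (7),
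$$\beta(h+\varepsilon g)-\beta(h)=\frac\varepsilon T\sum_tE_{\mathbb B}[Uw_t\mid\mathcal T_t]+O(\varepsilon^{3/2})+o(1).\tag{8}$$

**Step 6: The main term.** Given $\mathcal T_t$, the $n_*$ records of probe $t$ are i.i.d. from $P^{\pi_t}$ and independent of the other indices. Also, $w_t$ has a bounded second moment. We make four changes to $E_{\mathbb B}[Uw_t\mid\mathcal T_t]$.

1. Remove the tilt from the level-0 probes. Their likelihood ratio satisfies $E(L-1)^2\le(1+\delta b^2M^2/\lambda_0)^T-1=O(\varepsilon^2)$. The change costs $O(\varepsilon)$.
2. Delete all probes other than $t$, using (2) with the seed and probe $t$ as the first phase. Overflow requires more than $3\delta T$ non-idle indices, or $\sum_{s\ne t}R_s>\delta T$. This event is independent of $w_t$ and has probability $O(\varepsilon^{3/4})+o(1)$. The change costs the same order.
3. With probability $\delta$, add the seed record that index $t$ lacks. Adding it untilted costs $o(1)$ by (2). Tilting it then costs $O(T^{-1/2})$.
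4. Complete the log with $\pi_t$ in place of $\pi_1$. This costs $o(1)$ by Lemma 1.

With probability $1-o(1)$, the log now consists of $D$ and $T-|D|\ge n_*$ i.i.d. records from $P^{\pi_t}$. By symmetry, $w_t$ may be replaced by $\sqrt T$ times the mean of $g$ over all of these i.i.d. records. That quantity is $\frac{T}{T-|D|}S_{\pi_t}(g)$. Hence
$$E_{\mathbb B}[Uw_t\mid\mathcal T_t]=\frac{\ell_{\pi_t}(g)}{1-\delta}+O(\varepsilon^{3/4})+o(1).$$

Insert this into (8), divide by $\varepsilon$, and use (P2). The two sides of the lemma differ by $O(\varepsilon^{1/2})+o(1)/\varepsilon$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

### Conclusion

Let $c=\tau(h)$, and define the directions
$$d_t=\frac{c\,\psi_{\pi_t}}{\sigma^2_{\pi_t}},\qquad \bar d=\frac1T\sum_td_t,\qquad h_s=h-(1-s)\bar d\quad(0\le s\le1).$$
They are bounded uniformly. Since $\tau(d_t)=c$, the directions $h_0$ and $\bar d-d_t$ are null. Also, $(E^{\pi_t}d_t^2)^{1/2}=|c|/\sigma_{\pi_t}$.

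Put $y(s)=\beta(h_s)$, so that $y(0)=\alpha+o(1)$ and $y(1)=E_h\varphi$. Form the seed from $h_s$. By Lemma 3 and Lemma 2(iii),
$$(1-\delta)y'(s)=\frac1T\sum_t\ell_{\pi_t}(d_t)+\frac1T\sum_t\ell_{\pi_1}(\bar d-d_t)+o(1).$$
The second sum is zero by linearity. Lemma 2(ii) then gives, uniformly in $s$,
$$y'(s)\le B\,I(y(s))+o(1),\qquad B=\frac{|c|H_T}{1-\delta}.$$

Let $B_{\max}$ be a uniform bound on $B$. Let $F(y)$ be $\Phi^{-1}(y)$ truncated to $[-z_\alpha-1,\,-z_\alpha+B_{\max}+1]$. Where the truncation is inactive, $F'=1/I$ is bounded. So $F(y(s))$ is Lipschitz, with derivative at most $B+o(1)$ almost everywhere. Thus $F(y(1))\le B-z_\alpha+o(1)$, which lies below the upper truncation point. It follows that $y(1)\le\Phi(B-z_\alpha)+o(1)$. Letting $\delta\to0$ completes the proof. ∎

## C Proof of Theorem 2

Let $W_1$ and $W_2$ be the symmetric versions of $(\hat\theta_T-\theta_0)/\hat s_T$ and $1/(\sqrt T\hat s_T)$. It suffices to show that $P_0(W_2>H_T+\gamma)\to0$ for every $\gamma>0$.

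Fix $c>0$ and some $\pi\in\Pi$, and let $h'=-c\psi_\pi/\sigma_\pi^2$. The test $\mathbb 1[W_1+cW_2>z]$ is exact at level $\Phi(-z)$ for the value $\theta(P_{h'})=\theta_0-c/\sqrt T$. Recenter at $P_{h'}$ by (P3), so that $P_0$ becomes an alternative. For deterministic sequences, Theorem 1 gives
$$P_0(W_1+cW_2>z)\le\Phi(cH_T-z)+o(1).\tag{9}$$
By monotonicity in $z$, both exactness and (9) hold uniformly for $z$ in compact sets.

**Step 1: Cases (a) and (c).** Take $z=c(H_T+\gamma/2)$ in (9). Since $W_1$ is asymptotically standard normal,
$$P_0(W_2>H_T+\gamma)\le P_0(W_1\le-c\gamma/2)+\Phi(-c\gamma/2)+o(1)=2\Phi(-c\gamma/2)+o(1).$$
Letting $c\to\infty$ proves the claim uniformly over deterministic sequences. Conditioning on the policies proves (a). In case (c), the deterministic result shows that $\sup_{\pi_1,\dots,\pi_T}(G_T-H_T)_+\to0$. The claim then follows for all algorithms.

**Step 2: A replay algorithm.** Let the menu be $\pi^1,\dots,\pi^J$. We use the stack representation of a bandit (Lattimore and Szepesvári, 2020). Each policy has its own i.i.d. stack of records, and the algorithm reads the next record from the stack it chooses.

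Fix $\omega>0$. Round the final counts down to multiples of $\lceil\omega T\rceil$, and let $\mathcal C_m$ be the event that the rounded vector equals $m$. There are at most $(1+1/\omega)^J$ possible vectors $m$. Each satisfies $T-J\omega T\le\sum_jm_j\le T$.

Let $D_m$ consist of the first $m_j$ records of each stack $j$. Collect $D_m$ first, and consider two continuations.

- The *fixed* continuation uses $\pi^1$ in all remaining periods.
- The *replay* continuation simulates the given algorithm from its start. It serves records from $D_m$ while they last and draws new ones as needed. It stops when $T$ records have been collected in total.

On $\mathcal C_m$, the replay log is a rearrangement of the given algorithm's log. Let $H^m$ be the value of $H_T$ under the fixed continuation. On $\mathcal C_m$, we have $|H_T-H^m|\le J\omega/\sigma_{\min}$.

**Step 3: Case (b).** Take $\omega=c^{-2}$, with $c$ large enough that $J\omega/\sigma_{\min}\le\gamma/4$. Let
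$$\varphi_m=\mathbb 1[W_1+cW_2>c(H^m+\gamma/2)].$$
Let $Q$ draw $D_m$ under $P_0$ and the continuation under $P_{h'}$. At most $JT/c^2$ records change their tilt, each by $O(c)$. By (P1), the likelihood ratios between $Q$ and $P_0$, in both directions, have second moments bounded independently of $c$ for large $T$.

We apply, in order, the Cauchy–Schwarz inequality, Lemma 1 recentered at $P_{h'}$, the Cauchy–Schwarz inequality again, and (9):
$$\begin{aligned}E_0[\varphi_m\mathbb 1[\mathcal C_m]]&\le E_0^{\rm replay}\varphi_m\le C\,(E_Q^{\rm replay}\varphi_m)^{1/2}=C\,(E_Q^{\rm fixed}\varphi_m)^{1/2}+o(1)\\&\le C'(E_0^{\rm fixed}\varphi_m)^{1/4}+o(1)\le C'\,\Phi(-c\gamma/2)^{1/4}+o(1).\end{aligned}$$
The constants $C$ and $C'$ do not depend on $c$.

On $\mathcal C_m$, the inequalities $W_2>H_T+\gamma$ and $W_1>-c\gamma/4$ imply $\varphi_m=1$. Summing over $m$,
$$P_0(W_2>H_T+\gamma)\le\Phi(-c\gamma/4)+C'(1+c^2)^J\,\Phi(-c\gamma/2)^{1/4}+o(1).$$
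Let $T\to\infty$ and then $c\to\infty$. ∎

## D Proof of Theorem 3

Let $g(\pi,x,a,y)=\psi_\pi(x,a,y)/\sigma_\pi$, which is centered. We use the notation of Appendix B with $h=0$.

**Step 1: Deterministic sequences.** For the constant sequence $\pi$, the hypothesis gives $\beta(\varepsilon g)=\Phi(\varepsilon-z_\alpha)+o(1)$ for each $\varepsilon\ge0$. By (P2), $\beta'(0;g)=I(\alpha)+o(1)$. Lemma 3 then yields
$$\ell_\pi(g)=(1-\delta)I(\alpha)+o(1).\tag{10}$$

Because $h=0$, the seed is untilted. We may regard the $T-|D|$ completing records as the first phase, with weight $S_\pi(g)$, and the seed as the continuation. By Lemma 1, (10) remains true when the seed comes from any other policy sequence.

For an arbitrary deterministic sequence, (P2) and Lemma 3 now give
$$E_0[\varphi Z_T]=\beta'(0;g)=I(\alpha)+o(1).$$
Put $\varphi^*=\mathbb 1[Z_T>z_\alpha]$. Since $Z_T\to\mathcal N(0,1)$ and $E_0Z_T^2=1$, we also have $E_0[\varphi^*Z_T]\to I(\alpha)$. Both tests have level $\alpha+o(1)$. Hence
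$$E_0\big[|\varphi^*-\varphi|\,|Z_T-z_\alpha|\big]=E_0[(\varphi^*-\varphi)(Z_T-z_\alpha)]\to0.$$
The limit law of $Z_T$ has no atom, so $E_0|\varphi^*-\varphi|\to0$ uniformly over sequences. Conditioning on the policies covers exogenous algorithms.

**Step 2: Finite menus.** Use the construction in Step 2 of Appendix C, and fix $\gamma>0$. Let $Z^m$ be the contribution of $D_m$ to $Z_T$. Under either continuation, Azuma's inequality gives
$$P_0(|Z_T-Z^m|>\gamma)\le\rho:=2\exp\{-\gamma^2/(2J\omega\|g\|_\infty^2)\}.$$
By Lemma 1 with $w=\mathbb 1[Z^m<z_\alpha-\gamma]$, and then by Step 1,
$$E_0\big[\varphi\,\mathbb 1[\mathcal C_m,\ Z_T<z_\alpha-2\gamma]\big]\le\rho+E_0^{\rm replay}[\varphi w]=\rho+E_0^{\rm fixed}[\varphi^*w]+o(1)\le2\rho+o(1).$$
The same bound holds for $1-\varphi$ on $\{Z_T>z_\alpha+2\gamma\}$. Summing over $m$,
$$E_0|\varphi-\varphi^*|\le4(1+1/\omega)^J\rho+P_0(|Z_T-z_\alpha|\le2\gamma)+o(1).$$
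The statistic $Z_T$ is asymptotically standard normal under every algorithm. Let $T\to\infty$, then $\omega\to0$, and then $\gamma\to0$. ∎
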